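# Maximum likelihood thresholds for factorial Gaussian graphical models with unit effects on long time courses

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorial Gaussian graphical models (fGGMs) tie the entries of a concentration matrix across time, so that a dynamic network can be fitted from few replicates. We ask how few. We consider the zero-mean model with unit effects at lags $0,\dots,h$, for $p$ genes observed at $T>h\ge1$ time points. If $T\ge h^2+(h+1)^2$, the maximum likelihood estimator exists almost surely from $\lceil (h+1)p/(T+h)\rceil$ independent replicates, and it exists for no data set with fewer. For fixed $T$ and $h$, this formula gives the threshold for all sufficiently large $p$ if and only if $T>h(2h+1)$. In particular, the lag one model needs exactly $\lceil 2p/(T+1)\rceil$ replicates when $T\ge5$. A published model for *Neisseria meningitidis*, fitted to four replicates, has threshold eleven.

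## 1 Introduction

Time-course expression experiments measure many genes on very few replicates. The fGGM of Wit and Abbruzzo (2015) responds by assuming that the network persists over time. Vinciotti et al. (2016) develop a penalized estimator for this model and apply it to 60 genes, ten time points and four replicates. They measure the benefit of persistence by the number of parameters saved. A more direct measure is the *maximum likelihood threshold*, the smallest number of replicates for which the maximum likelihood estimator (MLE) exists almost surely.

For ordinary graphical models, this threshold has been studied by Buhl (1993), Uhler (2012), Gross and Sullivant (2018), Blekherman and Sinn (2019) and Bernstein et al. (2024). Without equality constraints, the graph of the lag $h$ model is chordal and Buhl's theorem gives the threshold $(h+1)p$. Exact thresholds are also known for matrix normal models (Drton et al., 2021; Derksen and Makam, 2021). For generic linear concentration models they are given by a dimension count (Bernstein et al., 2023).

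The fGGM belongs to the coloured models of Højsgaard and Lauritzen (2008), for which less is known. Uhler (2012) and Homs et al. (2026) give general criteria and compute small cases, and Bernstein (2026) poses the computation of such thresholds as a problem. Carli et al. (2011) study the related covariance extension problem for block circulant matrices. We are not aware of an earlier determination of the threshold for the fGGM.

In this paper, we determine the threshold of the model with unit effects when $T\ge h^2+(h+1)^2$. It is not the dimension count: for lag one and $p\gg T\gg1$, it is larger by about a third. In Section 2, we describe the model and give a lower bound. In Section 3, we prove that the bound is attained. In Section 4, we find exactly the pairs $(T,h)$ for which it is attained for all large $p$. In Section 5, we return to model selection and to the *Neisseria* study.

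## 2 Dynamic network model

### 2.1 The factorial model with unit effects

Fix $1\le h<T$ and put $n=T+h$. We observe $N$ independent copies of a $pT$-dimensional normal vector with mean zero and concentration matrix $\Theta$. With unit effects up to lag $h$ and zero effects at higher lags,
$$\Theta=\Theta(G)=(G_{s-t})_{s,t=0}^{T-1},\qquad G_{-j}=G_j^\top,\qquad G_j=0\ \text{ for }|j|>h,$$
where the blocks are $p\times p$. There are $M=hp^2+p(p+1)/2$ parameters.

Let $P_d$ be the space of polynomials in $z$ of degree less than $d$. We store the data in an *array* $Y\in P_T^{p\times N}$ of *size* $(p,N)$. Rows are genes, columns are replicates, and the coefficient of $z^t$ is the observation at time $t$. We also regard $Y$ as a $pT\times N$ matrix, with the entrywise inner product $\langle\cdot,\cdot\rangle$. The symbol $\oplus$ denotes block diagonal sums of arrays.

For a matrix $A$ of Laurent polynomials, let $A^*(z)=A(1/z)^\top$, and let $[A]$ be the part of $A$ with exponents in $[0,T-1]$. A *symbol* is a Laurent matrix $G=\sum_{|j|\le h}G_jz^j$ of any shape. Then $\Theta(G)Y=[GY]$ and $\Theta(G^*)=\Theta(G)^\top$. We call $G$ *symmetric* if $G=G^*$.

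### 2.2 Existence of the estimator

The log-likelihood is
$$\ell(\Theta)=\tfrac12\{N\log\det\Theta-\operatorname{tr}(Y^\top\Theta Y)\}.$$
As in rigidity theory, a *stress* of $Y$ is a symmetric symbol $G$ with $[GY]=0$. The MLE exists if and only if $Y$ has no nonzero stress with $\Theta(G)\succeq0$ (Bernstein et al., 2023, Theorem 2.1). If there is such a stress, $\ell$ is unbounded in its direction.

A property is *generic* if it holds off the zero set of a nonzero real polynomial. If one array has no nonzero stress, then neither has a generic array of the same size, and the MLE exists almost surely. Deleting rows cannot create a stress.

**Proposition 1.** *If $N(T+h)<(h+1)p$, the likelihood is unbounded for every data set.*

*Proof.* The map $v\mapsto vY$ from $P_{h+1}^{1\times p}$ to $P_n^{1\times N}$ has a nonzero $v$ in its kernel. Then $v^*v$ is a nonzero stress, and its quadratic form is $u\mapsto\|vu\|^2\ge0$. □

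### 2.3 Two facts on polynomial matrices

A *null vector* of $A$ is a polynomial row vector $v$ with $vA=0$. We use the following results of Forney (1975). The null vectors have a *minimal basis* $K$. Its rows are independent and have degrees $d_i$, and each null vector equals $aK$ with $a$ polynomial and $\deg(aK)=\max_i(\deg a_i+d_i)$.

Suppose further that $A$ is $p\times N$ of degree $d$, and that its leading coefficient and all its values on $\mathbb C$ have rank $N$. Then $\sum_i d_i=Nd$. These rank conditions are generic when $N<p$.

The first lemma is a standard property of Sylvester matrices (see Van Dooren and Dopico, 2018). We shall reuse the construction in its proof.

**Lemma 1.** *If $ap\le(a+d)N$, a generic $p\times N$ matrix $A$ of degree $d$ has no nonzero null vector of degree less than $a$. If equality holds, then $v\mapsto vA$ maps $P_b^{1\times p}$ onto $P_{b+d}^{1\times N}$ for every $b\ge a$.*

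*Proof.* Take polynomials $\varphi_1,\dots,\varphi_N$ of degree $d$ with $dN$ distinct real roots in all. Choose $\lfloor dN/a\rfloor$ disjoint sets $\Lambda_i$ of $a$ roots each. Let $H_{ir}\in P_d$ agree, at the roots of $\varphi_r$, with the indicator of $\Lambda_i$.

If $(\alpha,\beta)$ is a null vector of $\binom{\operatorname{diag}(\varphi_r)}{H}$, then $\beta_i$ vanishes on $\Lambda_i$. In degree less than $a$ this forces $\beta=0$, and then $\alpha=0$. Deleting rows gives the smaller values of $p$. In the case of equality the map is bijective for $b=a$, and multiplication by powers of $z$ gives the rest. □

**Lemma 2.** *Suppose that neither $A$ nor $B$ has a nonzero null vector of degree less than $h$. Let the rows of $K_A$ and $K_B$ be bases for their null vectors of degree at most $h$. If a polynomial matrix $\Gamma$ of degree at most $2h$ satisfies $\Gamma^\top A=0$ and $\Gamma B=0$, then $\Gamma=K_A^\top CK_B$ with $C$ constant.*

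*Proof.* Write $\Gamma=UK$, where $K$ is a minimal basis for $B$. Column $i$ of $U$ has degree at most $2h-d_i\le h$, and its transpose is a null vector of $A$. It is therefore zero if $d_i>h$, and a constant combination of the columns of $K_A^\top$ if $d_i=h$. □

## 3 The threshold for long time courses

**Theorem 1.** *Let $T\ge h^2+(h+1)^2$. For all $p$ and $N$, the MLE exists almost surely if $N(T+h)\ge(h+1)p$, and it never exists otherwise.*

We construct an array whose stresses are known explicitly, and then remove them by a perturbation. First we fix some notation. Put
$$q=2h,\qquad w=z^h,\qquad e=T-2h^2-2h-1\ge0,\qquad y=(1,w,\dots,w^q)^\top,$$
with the entries of $y$ indexed by $0,\dots,q$. Define the $q\times(q+1)$ matrix $k$ by $(kv)_j=wv_{j-1}-v_j$. Its rows are a basis for the null vectors of $y$ of degree at most $h$, and $y$ has no nonzero null vector of lower degree.

Let $f=(w-\kappa)^2$ with $\kappa>1$, and write $\equiv$ for congruence of Laurent polynomials modulo $f$. We have
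$$(k^*v)_i=w^{-1}v_{i+1}-v_i,\qquad v_0=v_{q+1}=0,$$
so $k^*v\equiv0$ implies $v\equiv0$.

If $G$ is a stress of $Y$, the entries of $GY$ lie in $\mathcal B=z^{-h}P_h+z^TP_h$. We write elements of $\mathcal B$ as $L+R$ accordingly. No nonzero element of $\mathcal B$ is divisible by $f$. Indeed, each residue class of exponents modulo $h$ contains just two of its terms, and a binomial has no nonzero double root. Since $\dim\mathcal B=\deg f$, each class modulo $f$ has exactly one representative in $\mathcal B$.

The following calculation is carried out in the Appendix.

**Lemma 3.** *There are $\kappa>1$ and a column $E$ of $q$ polynomials, forming a basis modulo $f$, with the following property. If $C$ is a constant symmetric matrix, $L+R\equiv k^*CE$ and $f^*y^*R=z^efL^*y$, then $C=0$.*

*Proof of Theorem 1.* By Proposition 1, it suffices to find an array without nonzero stress when
$$p=\Big\lfloor \frac{Nn}{h+1}\Big\rfloor=(q+1)N+\Big\lfloor \frac{eN}{h+1}\Big\rfloor .$$
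Take $\kappa$ and $E$ from Lemma 3, and choose $\eta\in P_{2h}^{q+1}$ with $k\eta\equiv E$. Take $\varphi_r$ and $H$ as in the proof of Lemma 1, with $d=e$ and $a=h+1$. For real numbers $\tau_r$, define the arrays
$$Y^0=f\begin{pmatrix}\bigoplus_r\varphi_ry\\ H\end{pmatrix},\qquad Y^1=\begin{pmatrix}\bigoplus_r\tau_r\eta\\ 0\end{pmatrix},\qquad Y^\varepsilon=Y^0+\varepsilon Y^1 .$$
The $\varphi_r$ and $\tau_r$ will be chosen generically. Suppose that $Y^\varepsilon$ has a stress $G^\varepsilon$ of norm one for a sequence of nonzero $\varepsilon\to0$. We may assume $G^\varepsilon\to G^0$, and we shall reach the contradiction $G^0=0$.

*Step 1: the form of $G^0$.* The entries of $G^0Y^0$ lie in $\mathcal B$ and are divisible by $f$, so $G^0Y^0=0$. By the argument of Lemma 1, a null vector of $Y^0$ of degree at most $h$ vanishes on the rows of $H$. It is thus a constant combination of the rows of $\bigoplus_r k$.

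Apply Lemma 2 with $\Gamma=z^hG^0$, $A=Y^0(1/z)$ and $B=Y^0$. It shows that $G^0$ vanishes in the rows and columns belonging to $H$, and that its other blocks are
$$G^0_{rs}=k^*C_{rs}k,\qquad C_{sr}=C_{rs}^\top\ \text{constant}.$$

*Step 2: a first order condition.* The matrix $G^\varepsilon Y^\varepsilon/\varepsilon$ is the representative in $\mathcal B$ of $G^\varepsilon Y^1$. It therefore converges to the representative $L+R$ of $G^0Y^1$. This limit vanishes in the rows of $H$, and its other blocks satisfy
$$L_{rs}+R_{rs}\equiv\tau_s\,k^*C_{rs}E. \tag{1}$$
Each $Y^{\varepsilon*}G^\varepsilon Y^\varepsilon$ is fixed by $*$, and hence so is $Y^{0*}(L+R)$. Comparing terms with positive exponent gives $Y^{0*}R=L^*Y^0$, that is,
$$f^*\varphi_r^*\,y^*R_{rs}=f\varphi_s\,L_{sr}^*\,y\qquad\text{for all } r,s. \tag{2}$$

*Step 3: solving the equations.* For each unordered pair $\{r,s\}$, equations (1) and (2) form a homogeneous linear system in $C_{rs}$. Its coefficients depend polynomially on the $\tau$'s and $\varphi$'s. It is enough to show that each system has only the zero solution for some value of these parameters, since this then holds for all the systems at generic values.

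For $r=s$, take $\tau_r=1$ and $\varphi_r=(1+z)^e$. Then $\varphi_r^*=z^{-e}\varphi_r$, and Lemma 3 gives $C_{rr}=0$.

For $r\ne s$, take $\tau_r=0$, $\tau_s=1$ and any nonzero $\varphi_r,\varphi_s$. Then $L_{sr}=R_{sr}=0$, and (2) gives $y^*R_{rs}=0$ and $y^*L_{rs}=0$. Different entries of these vectors contribute different exponents to the products, so $L_{rs}=R_{rs}=0$. By (1), $C_{rs}E\equiv0$, and thus $C_{rs}=0$. Hence $G^0=0$. □

In this range, therefore, the probability that the MLE exists jumps from zero to one. Because the proof excludes indefinite stresses too, the generic completion rank, which is the smallest $N$ for which a generic array has no nonzero stress, has the same value.

## 4 The range of the formula

Some restriction on $T$ is needed. For example, if $T=h+1$ and $N<p$, choose $v\neq0$ with $v^\top Y(1)=0$. Setting every $G_j=vv^\top$ gives a positive semidefinite stress. The next theorem locates the transition.

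**Theorem 2.** *Fix $1\le h<T$.*

*(a) If $T>h(2h+1)$, the conclusion of Theorem 1 holds for all sufficiently large $p$.*

*(b) If $T\le h(2h+1)$, there are infinitely many pairs $(p,N)$ with $N(T+h)=(h+1)p$ for which the MLE fails to exist with positive probability.*

Both parts are proved by perturbing a direct sum of many arrays. We first study how two summands interact.

### 4.1 Pairs of arrays

Let $X$ and $Y$ have sizes $(p_1,N_1)$ and $(p_2,N_2)$. Let $\mathcal A(Y)$ be the space of row symbols $\gamma$ with $[\gamma Y]=0$, and let $Y^\perp$ be the orthogonal complement of the columns of $Y$. On symbols with $p_1$ rows, all in $\mathcal A(Y)$, define
$$\mu_{X,Y}:\mathcal A(Y)^{p_1}\to(Y^\perp)^{N_1},\qquad \Gamma\mapsto[\Gamma^*X].$$
The same definition, without conjugation, applies to complex arrays. Put
$$p_\circ=(T-1)(n+1),\qquad N_\circ=h(n+h+1).$$
The transition comes from the identity
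$$(h+1)p_\circ-nN_\circ=n\{n-2h(h+1)\}-(h+1)^2. \tag{3}$$
This number is positive if $T>h(2h+1)$ and negative otherwise.

**Lemma 4.** *Let $l$ be a positive integer and let $(X,Y)$ be generic, over $\mathbb R$ or $\mathbb C$.*

*(i) If $p_1\le lp_\circ$, $N_1\ge lN_\circ$ and $N_2<p_2\le nN_2/(h+1)$, then $\mu_{X,Y}$ is injective.*

*(ii) If $p_1\ge lp_\circ$, $N_1=lN_\circ$ and $p_2=nN_2/(h+1)$, then $\mu_{X,Y}$ is surjective.*

*Proof.* These are rank conditions, so it suffices to find one $X$ that works for generic real $Y$. By taking direct sums, and then adding or deleting rows or adding columns, we reduce to $(p_1,N_1)=(p_\circ,N_\circ)$. In case (ii),
$$p_\circ\dim\mathcal A(Y)\ge p_\circ\{(2h+1)p_2-TN_2\}=N_\circ(Tp_2-N_2),$$
so injectivity implies surjectivity. We therefore prove injectivity.

Let $\nu=h(n+1)$. Lemma 1, in its case of equality, supplies two matrices:

- a $p_\circ\times\nu$ matrix $A$ of degree $T-1-h$, with no nonzero null vector of degree less than $h$;
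- an $N_\circ\times\nu$ matrix $B$ of degree $h$, with $P_b^{1\times N_\circ}B=P_{b+h}^{1\times\nu}$ for all $b\ge n+1$.

Define $X$ by $z^{T-1}X^*=BA^\top$, and let $z^{-h}\Gamma$ lie in the kernel of $\mu_{X,Y}$. Then $\Gamma$ is a polynomial matrix of degree at most $2h$, and $\Gamma Y=L'+z^nR'$ with $L',R'$ of degree less than $h$. The matrix $D=A^\top\Gamma$ has degree less than $n$. Moreover, $BD$ has no terms with exponent in $[h,n-1]$, and $DY$ has none with exponent in $[T-1,n-1]$.

Consequently, the coefficient of $z^{n-1}$ in $\operatorname{tr}(DW)$ vanishes whenever
$$W=UB+YV,\qquad U\in P_T^{p_2\times N_\circ},\quad V\in P_{h+1}^{N_2\times\nu}. \tag{4}$$

We claim that every $W\in P_n^{p_2\times\nu}$ has this form. Let $K$ be a minimal basis for $Y$. Its degrees satisfy $\sum_i d_i=N_2(T-1)$, and $d_i\ge h+1$ by Lemma 1. For $b\ge T$, the map $u\mapsto Ku$ from $P_b^{p_2}$ to $\bigoplus_iP_{b+d_i}$ has kernel $YP_{b-T+1}^{N_2}$. It is onto, by a comparison of dimensions.

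Since $T+d_i\ge n+1$, row $i$ of $KW$ equals $v_iB$ for some $v_i\in P_{T+d_i}^{1\times N_\circ}$. Choose $U\in P_T^{p_2\times N_\circ}$ such that $KU$ has rows $v_i$. Then $K(W-UB)=0$, which proves the claim.

It follows that $D=0$. Hence $A^\top L'=A^\top R'=0$, and so $L'=R'=0$. Now Lemma 2 gives $\Gamma=0$, because $Y$ has no nonzero null vector of degree at most $h$. □

### 4.2 Above the transition

*Proof of Theorem 2(a).* For each large $N$, we construct an array with $\lfloor Nn/(h+1)\rfloor$ rows and no nonzero stress.

Fix a large multiple $N_0$ of $h+1$. Write $N=N_1+\dots+N_m$, where $N_i=N_0$ for $i<m$ and $N_0\le N_m<2N_0$. The numbers $p_i=\lfloor N_in/(h+1)\rfloor$ sum to the required number of rows. Let $Y_i$ be generic of size $(p_i,N_i)$, and let $X_i$ be $Y_i$ without its last column. Since (3) is positive, Lemma 4(i) applies with $l=\lceil p_j/p_\circ\rceil$ when $N_0$ is large. Thus $\mu_{X_j,Y_i}$ is injective for all $i\ne j$.

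Let $J_i$ consist of the $Tp_i$ indices that follow $i$ cyclically. For large $m$, $j\in J_i$ implies $i\notin J_j$. Put $Y^0=\bigoplus_iY_i$, and define $Y^1$ as follows. For $j\in J_i$, the block $Y^1_{ij}$ is zero except for its last column $u_{ij}$, where $(u_{ij})_{j\in J_i}$ is a basis of $P_T^{p_i}$. All other blocks are zero.

Suppose that $Y^0+\varepsilon Y^1$ has stresses $G^\varepsilon\to G^0$ of norm one as $\varepsilon\to0$. By injectivity, $G^0$ is block diagonal. Also $[G^\varepsilon Y^1]=-[G^\varepsilon Y^0]/\varepsilon$. The range of a linear map is closed, so
$$[G^0Y^1]=[G^1Y^0]$$
for some symmetric symbol $G^1$.

Let $j\in J_i$. Block $(j,i)$ of this equation gives $[G^1_{ji}Y_i]=0$. Block $(i,j)$, without its last column, gives $[G^{1*}_{ji}X_j]=0$. Hence $G^1_{ji}=0$, and the last column gives $\Theta(G^0_{ii})u_{ij}=0$. As the $u_{ij}$ form a basis, $G^0=0$, a contradiction. □

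### 4.3 Below the transition

Here a dimension count produces stresses, but we need positive semidefinite ones on an open set of arrays. For graphical models, the first does not imply the second (Blekherman and Sinn, 2019). We follow the strategy of Connelly et al. (2020) and seek an array that is both stable and infinitesimally rigid.

A real or complex array $Y$ is *spanning* if the rows $[\gamma Y]$, with $\gamma$ a row symbol, fill $P_T^{1\times N}$. Writing $\dagger$ for conjugate transpose, we call $Y$ *stable* if:

1. its columns are a basis for the kernel of some Hermitian $\Theta(G)\succeq0$;
2. the map $G'\mapsto Y^\dagger\Theta(G')Y$, on all $p\times p$ symbols, is onto the $N\times N$ matrices.

The second condition holds for every spanning array. This notion adapts super stability (Connelly, 1982) and the strong Arnold property (Colin de Verdière, 1990). The next lemma is proved in the Appendix.

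**Lemma 5.** *(i) Over either field, if $Y$ is a limit of stable arrays, so is the array obtained by appending any row $[\gamma Y]$.*

*(ii) If one complex array of a given size is stable and spanning, then such arrays are Zariski dense among the complex arrays of that size.*

*(iii) If $T\le h(2h+1)$, there is a complex stable spanning array with $(h+1)p<nN$.*

*Proof of Theorem 2(b).*

*Step 1: the summands.* Let $N_0$ be large and sufficiently divisible, and put $p_0=nN_0/(h+1)$. Direct sums of stable spanning arrays are stable and spanning. By Lemma 5, the complex arrays of size $(p_0,N_0)$ whose first $p_0-1$ rows form a stable spanning array are therefore Zariski dense. Call this set $\mathcal S$.

Since (3) is negative, Lemma 4(ii) gives a nonzero real polynomial $\Phi(Z,Z')$ with the following property. Wherever $\Phi\ne0$, the map $\mu_{X,Z'}$ is surjective, where $X$ consists of the first $p_0-1$ rows of $Z$. Replacing $\Phi$ by $\Phi(Z,Z')\Phi(Z',Z)$, we may assume that it is symmetric. By density, we can choose $Z_1,\dots,Z_m\in\mathcal S$ in turn so that $\Phi(\cdot,Z_j)\not\equiv0$ and
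$$\Phi(Z_j,Z_i)\,\Phi(Z_j,\bar Z_i)\ne0\qquad(i<j).$$

Define the real arrays
$$Y_i=\begin{pmatrix}\operatorname{Re}Z_i&-\operatorname{Im}Z_i\\ \operatorname{Im}Z_i&\operatorname{Re}Z_i\end{pmatrix},$$
and let $X_i$ be $Y_i$ without the two rows that come from the last row of $Z_i$. Each $X_i$ is real, stable and spanning. Constant complex changes of basis turn $Y_i$ into $Z_i\oplus\bar Z_i$, and similarly for $X_i$. Hence $\mu_{X_j,Y_i}$ is surjective for all $i\neq j$.

*Step 2: rigidity.* A *flex* of $Y$ is an array $F$ with $\langle[GY],F\rangle=0$ for all symmetric $G$. The flexes $Y\Omega$, with $\Omega$ constant and skew-symmetric, are called *trivial*.

For large $m$, choose cyclic sets $J_i$ as in Section 4.2, now of size $2TN_0$. Put $Y^0=\bigoplus_iY_i$. For $j\in J_i$, let $Y^1_{ji}$ be zero except in one row of $Y_j$ outside $X_j$, where it equals $y_{ji}$. Here $(y_{ji})_{j\in J_i}$ is a basis of $P_T^{1\times2N_0}$. All other blocks of $Y^1$ are zero.

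We claim that $Y^\varepsilon=Y^0+\varepsilon Y^1$ has only trivial flexes for small $\varepsilon\ne0$. Otherwise, along a sequence $\varepsilon\to0$, it has flexes $F^\varepsilon\to F$ of norm one that are orthogonal to the trivial flexes of $Y^0$. The limit $F$ is a flex of $Y^0$.

For $i\neq j$, test $F$ against a symbol $G$ whose only nonzero blocks are $G_{ji}=\Gamma$ and $G_{ij}=\Gamma^*$, with the rows of $\Gamma$ in $\mathcal A(Y_i)$. Since $\mu_{Y_j,Y_i}$ is surjective, we obtain $F_{ij}=Y_i\Omega_{ij}$ for a constant matrix $\Omega_{ij}$.

Now let $j\in J_i$ and $\gamma\in\mathcal A(Y_i)$. Since $\mu_{X_j,Y_i}$ is already surjective, some $\Gamma\in\ker\mu_{Y_j,Y_i}$ has $\gamma$ in the row occupied by $y_{ji}$. The corresponding $G$ is a stress of $Y^0$. Using the form of the off-diagonal blocks of $F$, and $Y^1_{ij}=0$, we get
$$0=\lim_{\varepsilon\to0}\varepsilon^{-1}\langle[GY^\varepsilon],F^\varepsilon\rangle=\langle Y^1,[GF]\rangle=\langle y_{ji},[\gamma F_{ii}]\rangle .$$
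Thus $[\gamma F_{ii}]=0$ for all $\gamma\in\mathcal A(Y_i)$. This space contains the rows of the positive semidefinite stress of $X_i$. It also contains relations expressing the other two rows of $Y_i$ in the form $[\gamma' X_i]$. Hence $F_{ii}=Y_i\Omega_{ii}$.

We have shown that $F=Y^0\Omega$. As $Y^0$ is spanning, $Y^{0\top}\Theta(G)Y^0$ ranges over all symmetric matrices, so $\Omega$ is skew-symmetric. This contradicts the choice of $F$ and proves the claim.

*Step 3: an open set.* The rows of $Y^\varepsilon$ include those of the stable spanning array $\bigoplus_iX_i$. By Lemma 5(i), $Y^\varepsilon$ is a limit of real stable arrays. Having only trivial flexes means that $G\mapsto[GY]$, on symmetric symbols, has the largest possible rank $pTN-\binom N2$. This is an open condition, so it holds near some stable array $Y$.

The stress space varies continuously where this rank is constant. Every $Y'$ near $Y$ therefore has a stress $G'$ near the positive semidefinite stress of $Y$. The matrix $\Theta(G')$ has $N$ zero eigenvalues, and its other eigenvalues are positive by continuity. So the MLE fails to exist on an open set of arrays of size $(2mp_0,2mN_0)$, for every large $m$. □

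## 5 Model selection and the *Neisseria meningitidis* study

The estimator $\widehat\Theta_\rho$ of Vinciotti et al. (2016) maximizes $\ell(\Theta)-\rho\|\Theta\|_1$ over the model, where $\|\cdot\|_1$ is the entrywise norm. Consider AIC and BIC with the number of nonzero parameters as degrees of freedom.

**Corollary 1.** *If $N(T+h)<(h+1)p$, both criteria tend to $-\infty$ as $\rho\downarrow0$, for every data set. If $N(T+h)\ge(h+1)p$ and $T\ge h^2+(h+1)^2$, both are almost surely bounded below.*

*Proof.* Each criterion differs from $-2\ell(\widehat\Theta_\rho)$ by a bounded term. For every $\Theta$ in the model, $\ell(\widehat\Theta_\rho)\ge\ell(\Theta)-\rho\|\Theta\|_1$. Hence $\ell(\widehat\Theta_\rho)\to\sup\ell$, and Proposition 1 and Theorem 1 apply. □

The *Neisseria* model has $p=60$ and $h=1$. Two cultures were sampled at 20 time points, and consecutive time points were pooled to obtain more replicates. Table 1 compares the threshold with the dimension count, the least $N$ for which $pTN-\binom N2\ge M$.

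*Table 1: Thresholds for the lag one model with 60 genes.*

| Design | $T$ | Available $N$ | Dimension count | Threshold | Largest $p$ for the available $N$ |
|---|---|---|---|---|---|
| No pooling | 20 | 2 | 5 | 6 | 21 |
| Main analysis | 10 | 4 | 10 | 11 | 22 |
| Robustness analysis | 5 | 8 | 19 | 20 | 24 |

In the main analysis, the equality constraints lower the threshold from 120 to 11. All three designs are still below their thresholds, so neither AIC nor BIC has a global minimizer over $\rho>0$. The published network was selected by the KLCV criterion, to which Corollary 1 does not apply.

## 6 Conclusions

We have shown that the fGGM with unit effects has maximum likelihood threshold $\lceil(h+1)p/(T+h)\rceil$ when $T\ge h^2+(h+1)^2$. The formula holds for all large $p$ exactly when $T>h(2h+1)$.

Two questions remain open. For the $h$ values of $T$ between these two bounds, we have not treated small $p$. For $T\le h(2h+1)$, we have shown that the formula fails for infinitely many $p$, but we have not found its replacement. The dimension count suggests that the threshold divided by $p$ then tends to $T-\sqrt{T^2-2h-1}$.

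## Appendix

### Proof of Lemma 3

Since $\kappa>1$, $f$ and $f^*$ are coprime. Hence $y^*R=fa$ and $y^*L=fz^ea^*$ for some Laurent polynomial $a$. The exponents of $y^*R$ lie in $[T-qh,T+h-1]$, so
$$a=\sum_{j=1}^{q-1}w^{-j-1}a_j,\qquad z^ea^*=\sum_{j=1}^{q-1}w^{-j-1}z^{T-1}a_{q-j}^*,\qquad a_j\in z^TP_h .$$
Put $c_j=a_j+z^{T-1}a_{q-j}^*$ for $1\le j<q$, and $c_j=0$ otherwise. Comparing exponents gives
$$L_i+R_i=c_{i+1}-2\kappa c_i+\kappa^2c_{i-1}.$$
Because $w+\kappa^2w^{-1}\equiv2\kappa$, this is congruent to $(k^*v)_i$ with $v_j=wc_j-\kappa^2c_{j-1}$. Therefore
$$(CE)_j\equiv wc_j-\kappa^2c_{j-1},\qquad 1\le j\le q. \tag{5}$$

Write $\kappa=\sigma^h$ and $z=\sigma x$. We choose $E_u=\kappa^{-u}x^TE'_u$, where
$$E'_{2t+1}=-x^t,\qquad E'_{2t+2}=2x^{h+t},\qquad 0\le t<h.$$
Define the symmetric matrix $D$ by $D_{ju}=\kappa^{-j-u-1}C_{ju}$. Write $a_j=\kappa^j\sum_{t<h}\alpha_{jt}x^{T+t}$, with $\alpha_{0t}=\alpha_{qt}=0$. Then (5) becomes
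$$x^T(DE')_j\equiv x^hc'_j-c'_{j-1}\pmod{(x^h-1)^2},$$
where
$$c'_j=\kappa^{-j}c_j=\sum_{t<h}\Big(\alpha_{jt}x^{T+t}+\sigma^{h(q-2j)-T-1-2t}\,\alpha_{q-j,t}\,x^{-1-t}\Big).$$
This is a homogeneous linear system in $(D,\alpha)$. All the powers of $\sigma$ are negative, because $T>hq$. It suffices to show that the limiting system as $\sigma\to\infty$ has only the zero solution.

The limiting system is $D_{j,2t+1}=\alpha_{j-1,t}$ and $2D_{j,2t+2}=\alpha_{jt}$. For odd $u$, it gives
$$D_{1u}=0,\qquad D_{q,u+1}=0,\qquad D_{ju}=2D_{j-1,u+1}\quad(2\le j\le q).$$

- If $j$ is even, then $D_{ju}=2D_{u+1,j-1}=4D_{uj}$, so $D_{ju}=0$.
- If $j\ge3$ is odd, then $D_{ju}=2D_{u+1,j-1}$. This is zero when $u+1=q$, and equals $D_{j-2,u+2}$ otherwise. These entries vanish by induction on $j$.
- The relations then make the entries with two even indices vanish as well.

Thus $D=0$ and $\alpha=0$, and any sufficiently large $\sigma$ proves the lemma. □

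### Proof of Lemma 5

Let $Y$ be stable, with positive semidefinite matrix $\Theta(G)$. A matrix near $\Theta(G)$ has corank $N$ exactly when its $N\times N$ Schur complement on the column space of $Y$ vanishes. By the second condition of stability, this Schur complement is a submersion at $G$ as a function of the symbol. Taking Hermitian parts, the same holds for Hermitian symbols and matrices.

(i) By continuity, we may assume that $Y$ is stable. For small $\varepsilon>0$, the implicit function theorem gives Hermitian $\Theta(G_\varepsilon)\to\Theta(G)$ such that
$$\Theta(G_\varepsilon)-\varepsilon\,\Theta(\gamma)^\dagger\Theta(\gamma)$$
has corank $N$. This matrix is positive semidefinite, and its kernel has a basis $Y_\varepsilon\to Y$. Hence
$$\begin{pmatrix}\Theta(G_\varepsilon)&-\varepsilon\Theta(\gamma)^\dagger\\-\varepsilon\Theta(\gamma)&\varepsilon I\end{pmatrix}$$
is positive semidefinite, with kernel basis $\binom{Y_\varepsilon}{[\gamma Y_\varepsilon]}$. After reordering coordinates, it is the matrix of a symbol. The second condition of stability persists by openness.

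(ii) Let $Y$ be stable and spanning. The complex symbols $G'$ near $G$ for which $\Theta(G')$ has corank $N$ form a complex manifold $\mathcal D$, with a holomorphic kernel basis $Y(G')$. The Hermitian points of $\mathcal D$ are the fixed points of an antiholomorphic involution. A holomorphic function that vanishes on them therefore vanishes on $\mathcal D$ near $G$.

At Hermitian points, $Y(G')O$ is stable and spanning for every invertible $O$. A polynomial that vanishes on all stable spanning arrays thus vanishes on $Y(G')O$ for all $G'\in\mathcal D$ near $G$. These arrays fill a neighbourhood of $Y$. Indeed, for $Y'$ near $Y$, the spanning property gives a small solution $G'-G$ of $[(G'-G)Y']=-[GY']$. So the polynomial is zero.

(iii) By (i) and the openness of spanning, it suffices to reach a spanning array from a stable one by appending rows $[\gamma Y]$. Call these rows *reachable*. Put
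$$\omega=\frac{\pi}{T+1},\qquad g=2\cos\omega-z-z^{-1},\qquad u=\sum_{t<T}u_tz^t,\quad u_t=\sin\{(t+1)\omega\}.$$
Then $\Theta(g)\succeq0$ has kernel spanned by $u$, so $u$ is stable. Also $gu=-\sin\omega\,(z^{-1}+z^T)$.

Suppose $h\ge2$. Let $V_a$ be the span of the first $a$ and last $a$ monomials of $P_T$. The rows $[z^jgu]$ with $|j|<h$ span $V_{h-1}$. If $V_a$ is reachable, appending $z^{a-1}+z^{T-a}$ makes $V_{a+h}$ reachable. With
$$p=\Big\lceil\frac{T-1}{h+1}\Big\rceil<\frac n{h+1}$$
rows, we thus reach $V_{ph-1}$. Since $2ph\ge T$, at most two consecutive monomials are missing. They are supplied by $u$ and $[zu]$, because $u_t^2-u_{t-1}u_{t+1}=\sin^2\omega\ne0$.

Suppose $h=1$, so that $T$ is $2$ or $3$. For $T=2$, $u$ is already spanning. For $T=3$, the array $u(z)\oplus u(\mathrm iz)$ is stable, since $u(z)$ and $u(\mathrm iz)$ are not orthogonal. In each column the reachable space has dimension two and does not contain $z$. The row $(1-z^2,\,1+z^2)$ is reachable, and its truncated shifts are $(z,z)$ and $(-z,z)$. Appending it gives a spanning array of size $(3,2)$, and $2\cdot3<4\cdot2$. □
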